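\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bOne}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ysh}{y^{\mathrm{sh}}}
\newcommand{\pmax}{p_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

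\title{A Size-Independent Sparsity Theorem for\\ Feasibility Restoration in Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Load shedding is often formulated with an $\ell_1$ objective in the hope that few buses will be affected. We prove that sparsity can be obtained on arbitrary meshed networks, at a price that does not grow with the network. Any pattern that sheds a total load $S$ can be replaced, in randomized polynomial time, by one that sheds the same total and leaves all but $m$ buses either untouched or fully shed. Every voltage and line flow changes by an amount proportional to $\pmax\log(1+S/(m\pmax))\le S/m$, where $\pmax$ is the largest load. For line flows in the DC power flow model the constant is absolute, and the bound has the optimal order for all $S$ and $m$. As a result, the least number of affected buses can be attained up to a factor $1+\epsilon$ and three extra buses, with overloads of $O(\pmax\log(1+1/\epsilon))$. We prove corresponding results for the exact AC equations with arbitrary resistance-to-reactance ratios, under stability margins at the given solution. For networks with real voltages we round to whole buses with the sharp constant one, and no margin is needed.
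\end{abstract}

\noindent\textbf{Keywords:} AC power flow equations, load shedding, sparsity, discrepancy theory, electrical networks

\section{Introduction}\label{sec:intro}

After a severe disturbance, an operator may have to shed load to bring a grid back within its limits. The total amount shed should be small. So should the number of buses at which action is taken. \citet{KimW14} address both aims by minimizing a weighted $\ell_1$-norm of the adjustments subject to the AC power flow equations, and their computed solutions involve few buses even on systems with thousands of them. This sparsity is observed but not proved, and taken literally it can fail: if $n$ separate feeders are each slightly overloaded, every feasible point affects all $n$ of them. The question is therefore how few buses suffice when the operating limits have a small tolerance, and whether that number must grow with the network. We show that it need not, and for line limits we determine the order of the trade-off.

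\subsection{Our Approach}\label{sec:approach}

We start from any shedding pattern, such as the output of a continuous solver. Let $\rho_j\in[0,1]$ be the fraction shed at bus $j$, let $p_j$ be the size of its load, and let $S=p^T\rho$. For any $m\ge2$ we find a pattern with the same values of $p^T\rho$ and $\bOne^T\rho$ in which at most $m$ buses are partially shed. It affects at most $\bOne^T\rho+m$ buses. The error is governed by
\begin{equation}\label{eq:Delta}
\Delta:=\pmax\log\Bigl(1+\frac{S}{m\,\pmax}\Bigr)\le\frac Sm .
\end{equation}

In a linear network, voltages change by $O(R\Delta)$, where $R$ is the largest effective resistance from a bus to the sources. Currents change by $O(\Lambda\Delta)$, where $\Lambda=1$ if all lines have the same impedance angle, as in the DC power flow model. Otherwise $\Lambda$ is a small power of a ratio of impedances (Theorem~\ref{thm:linear}). For currents, the order of $\Delta$ is optimal for all $S$ and $m$, and some such power is necessary (Theorem~\ref{thm:lower}). It follows that the $\ell_1$ relaxation nearly solves the combinatorial problem of affecting the fewest buses (Corollary~\ref{cor:fewest}). Theorem~\ref{thm:ac} carries the bounds over to the exact AC equations. Theorem~\ref{thm:pv} treats the formulation of Kim and Wright, with its voltage-controlled generators.

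The algorithm is an iterated partial coloring. The main work is to show that a Gaussian perturbation of $n$ loads keeps \emph{all} voltages and currents bounded with probability at least $\ex^{-Cn}$, however many other buses and lines there are. For voltages this follows from a packing argument based on energy. For currents we show that, as a function of any one conductance, the probability is smallest at an endpoint of the range. Trees are therefore the worst case, and they can be handled directly. Unequal impedance angles are then reached by complex interpolation.

\subsection{Previous Work}\label{sec:prev}

In a linear model, a basic solution has at most as many partially shed buses as there are active network constraints. That number can be as large as the network. Random sampling and randomized rounding \citep{RagT87} give flow errors of order $S\sqrt{(\log N)/m}$ and $\sqrt{S\pmax\log N}+\pmax\log N$, respectively, on a network with $N$ lines. The bound \eqref{eq:Delta} has no dependence on $N$, and it replaces the rate $m^{-1/2}$ by $m^{-1}$.

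Power flow with on/off demands is surveyed by \citet{ChaEK18}. \citet{KhoCE18} show that the problem is inapproximable on general topologies when two-sided voltage limits must hold exactly, and \citet{KhoCE17} give approximation algorithms for radial networks. We know of no earlier size-independent guarantee for meshed networks. \citet{DinGG99} make a single-source flow unsplittable while exceeding capacities by at most the largest demand. Their rounding chooses routes, whereas here the routes are dictated by Kirchhoff's voltage law.

Several of our tools are borrowed. Partial coloring goes back to Beck and \citet{Spe85}, and we use the form due to \citet{ReiR20}. Repeated coloring is a known route to sparse approximation; see \citet{ReiR22}. The chaining step in Lemma~\ref{lem:energy} is Talagrand's small-ball argument \citep[see][]{Led96}. Lemma~\ref{lem:rankone} is a case of the convexity results for shadow systems of \citet{CamG06} and \citet{CorFPP15}. Berndtsson's theorem was combined with complex interpolation, for another purpose, by \citet{Cor02}. The new ingredients are the estimates for electrical networks in Section~\ref{sec:balance} and their consequences.

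\subsection{Outline}

Section~\ref{sec:form} sets up the problem and lists the results that we quote. Section~\ref{sec:alg} presents the algorithm for an abstract class of matrices, and Section~\ref{sec:balance} proves that network matrices belong to this class. Section~\ref{sec:power} contains the theorems on load shedding. Lower bounds are given in Section~\ref{sec:lower}.

\section{Formulation, Tools, and Notation}\label{sec:form}

We first define the network quantities that enter our bounds, and then collect the facts from convex analysis used in the proofs.

\subsection{Networks and Shedding Patterns}\label{sec:net}

The buses $\cN$ are divided into sources $\cG$, whose complex voltages are fixed, and the remaining buses $\cD$. Each bus in $\cD$ is joined by a path to some source. A line $e=(a,b)$ has series admittance $y_e\ne0$, and we put $g_e=\abs{y_e}$. Vectors indexed by $\cD$ are extended by zero to $\cG$. For such a vector $f$ we write $\nabla_ef=f_a-f_b=b_e^Tf$, and we define
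\[
\cE(f)=\sum_eg_e\abs{\nabla_ef}^2,\qquad L=\sum_eg_eb_eb_e^T,\qquad Y=\sum_ey_eb_eb_e^T,\qquad R=\max_{i\in\cD}(L^{-1})_{ii}.
\]
We call $\cE(f)$ the energy of $f$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sup}
\norm f_\infty^2\le R\,\cE(f).
\end{equation}

We assume that the arguments of the $y_e$ lie in an interval of length $\omega\le\pi/2$. This holds whenever all resistances and reactances are nonnegative. Then $Z=Y^{-1}$ exists (Lemma~\ref{lem:sector}), and it maps changes in injected currents to changes in voltages. Let $T$ map them to changes in line and source currents. Its row for line $e$ is $y_eb_e^TZ$, and its row for a source is the signed sum of the rows of the incident lines. Finally, set
\[
\kappa=R\,\max_{i\in\cN}\sum_{e\ni i}g_e\ge1,\qquad\Lambda=\kappa^{\omega/6},
\]
with $\omega$ in radians. For example, a spread of $20^\circ$ and $\kappa=10^4$ give $\Lambda<1.8$.

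A \emph{pattern} is a vector $\rho$ with entries in $[0,1]$, and each index has a size $p_j\ge0$. Index $j$ is \emph{affected} if $\rho_j>0$ and \emph{partial} if $0<\rho_j<1$. We assume $S=p^T\rho>0$, put $\pmax=\max_jp_j$, fix an integer $m\ge2$, and define $\Delta$ by \eqref{eq:Delta}.

\begin{Def}
A pattern $\rho'$ is an \emph{$m$-rounding} of $\rho$ if it has at most $m$ partial indices, agrees with $\rho$ wherever $\rho_j\in\{0,1\}$, and satisfies $p^T\rho'=p^T\rho$ and $\bOne^T\rho'=\bOne^T\rho$.
\end{Def}

An $m$-rounding affects at most $\bOne^T\rho+m$ indices.

\subsection{Results from Convex Analysis}\label{sec:tools}

Let $X$ be a standard Gaussian vector in $\bR^n$, and let $K$ and $K'$ be closed symmetric convex sets.

\begin{enumerate}[label=(F\arabic*)]
\item\label{f:corr} $\Pr[X\in K\cap K']\ge\Pr[X\in K]\Pr[X\in K']$ \citep{Roy14}. Also, by a change of variables, $\Pr[X\in tK]\ge t^n\Pr[X\in K]$ for $0<t\le1$.

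\item\label{f:prek} Marginals of log-concave functions are log-concave \citep{Pre73}. Hence, for a real or complex matrix $A$, the even function $z\mapsto\Pr[\norm{AX+z}_\infty\le\lambda]$ is largest at $z=0$.

\item\label{f:ball} If $H:\bR^2\to[0,\infty)$ is even and log-concave with $0<\int H<\infty$, then $x\mapsto\bigl(\int_0^\infty H(tx)\,dt\bigr)^{-1}$ is a norm \citep{Bal88}.

\item\label{f:bern} Let $D\subset\bC\times\bC^n$ be a pseudoconvex domain whose nonempty slices $D_t$ are convex, contain $0$, and are invariant under $x\mapsto\ex^{\ii\theta}x$. Then $t\mapsto-\log\int_{D_t}\exp(-\norm x_2^2/2)\,dx$ is subharmonic \citep[Theorem~1.2]{Ber06}.

\item\label{f:rr} For each $\alpha>0$ there is a constant $C_\alpha$ with the following property. If $\Pr[X\in K]\ge\ex^{-\alpha n}$ and $H$ is a subspace of dimension at least $n/3$, then some $x\in C_\alpha K\cap H\cap[-1,1]^n$ has at least $n/6$ entries equal to $\pm1$. Such a point can be found in randomized polynomial time \citep[Theorem~6]{ReiR20}.
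\end{enumerate}

\subsection{Other Notation}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The imaginary unit is $\ii$, the $j$th column of a matrix $A$ is $A_j$, and $\abs A$ is the matrix of moduli of the entries of $A$. Quotients $0/0$ arising from buses without load are read as $0$.

\section{Sparsification by Partial Coloring}\label{sec:alg}

This section uses no network structure. Subsection~\ref{sec:desc} describes the algorithm and the property that it needs, and Subsection~\ref{sec:err} bounds its error.

\subsection{Algorithm Description}\label{sec:desc}

\begin{Def}
A real or complex matrix $A$ is \emph{$\alpha$-balanced} if, for every set $\cI$ of column indices and all weights $w_j\in[-1,1]$,
\[
\Pr\Bigl[\norm[\Big]{\sum_{j\in\cI}w_jX_jA_j}_\infty\le1\Bigr]\ge\ex^{-\alpha\abs\cI}.
\]
We say \emph{balanced} when $\alpha$ is an absolute constant.
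\end{Def}

By \ref{f:corr}, this property is preserved by multiplying a matrix by an absolute constant and by stacking a bounded number of matrices vertically. In particular, a complex matrix is balanced if its real and imaginary parts are.

Each pass of Algorithm~\ref{alg:round} works on those partial indices that shed the least load, and moves a fixed proportion of them to $0$ or $1$. The second matrix $A'$ is needed only in Subsection~\ref{sec:pv} and is zero elsewhere.

\begin{algorithm}[ht]
\caption{Sparsification of a Shedding Pattern}\label{alg:round}
\begin{algorithmic}[1]
\Require Pattern $\rho$, sizes $p$, integer $m\ge2$, balanced $A$, and $A'$ with $\norm{A'_j}_2\le1$ for all $j$;
\Ensure An $m$-rounding $\rho'$;
\While{the number $N$ of partial indices exceeds $m$}
\State $\cI\gets$ the $\max\{3,\lceil N/2\rceil\}$ partial indices with the smallest $p_j\rho_j$;
\State $\lambda\gets\min\{\pmax,3S/N\}$;
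\State $\delta_j\gets\min\{\rho_j,1-\rho_j\}$ and $w_j\gets p_j\delta_j/\lambda$ for $j\in\cI$;
\State $K\gets\{x\in\bR^\cI:\ \norm{\sum_jw_jx_jA_j}_\infty\le1,\ \norm{\sum_jw_jx_jA'_j}_2\le2\sqrt{\abs\cI}\}$;
\State $H\gets\{x\in\bR^\cI:\ \sum_j\delta_jx_j=\sum_jp_j\delta_jx_j=0\}$;
\State Obtain $x$ from \ref{f:rr};
\State $\rho_j\gets\rho_j\pm\delta_jx_j$ for $j\in\cI$, with the common sign that leaves fewer partial indices;
\EndWhile
\State $\rho'\gets\rho$;
\end{algorithmic}
\end{algorithm}

\subsection{Error Bounds}\label{sec:err}

\begin{Lem}\label{lem:round}
Algorithm~\ref{alg:round} runs in randomized polynomial time and returns an $m$-rounding $\rho'$ with
\[
\norm{A\diag(p)(\rho'-\rho)}_\infty\le C\Delta,\qquad\norm{A'\diag(p)(\rho'-\rho)}_2\le C\sqrt{S\Delta}.
\]
\end{Lem}

\begin{proof}
Consider one pass, so that $N\ge3$. For $j\in\cI$ we have $p_j\rho_j\le S/(N-\abs\cI+1)\le3S/N$, and hence $w_j\in[0,1]$. By Markov's inequality, $X$ satisfies the second constraint in $K$ with probability at least $3/4$. Thus $\Pr[X\in K]\ge\ex^{-C\abs\cI}$ by \ref{f:corr}. Since $\dim H\ge\abs\cI-2\ge\abs\cI/3$, \ref{f:rr} applies.

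The update keeps $\rho$ in the unit cube and preserves $p^T\rho$ and $\bOne^T\rho$. Each index with $x_j=\pm1$ becomes integral for at least one of the two signs. So $N$ falls by at least $\abs\cI/12\ge N/24$, and the number of passes is logarithmic. The pass contributes at most $C\lambda$ to the first error and $C\lambda\sqrt N$ to the second.

Put $k=S/\pmax$. Counting $l=0,1,\dots$ backward from the last pass, we have $N\ge m(24/23)^l$. Therefore
\[
\sum\lambda\le\pmax\sum_{l\ge0}\min\Bigl\{1,\frac{3k}m\Bigl(\frac{23}{24}\Bigr)^l\Bigr\}\le C\pmax\log(1+k/m)=C\Delta .
\]
In $\sum\lambda\sqrt N$, the passes with $N\ge\max\{k,m\}$ contribute at most $\sum3S/\sqrt N\le CS/\sqrt{\max\{k,m\}}$. Other passes occur only if $m<k$, and they contribute at most $\sum\pmax\sqrt N\le CS/\sqrt k$. The total is at most $CS/\sqrt{k+m}$. Finally, $S^2/(k+m)\le S\Delta$ because $k/(k+m)\le\log(1+k/m)$.
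\end{proof}

\section{Balance of Network Matrices}\label{sec:balance}

We now prove that $Z/R$ and $T/\Lambda$ are balanced. Voltages are treated in Subsection~\ref{sec:volt}. Currents are treated in Subsection~\ref{sec:real} for a common impedance angle, and in Subsection~\ref{sec:complex} in general.

\subsection{Voltages}\label{sec:volt}

\begin{Lem}\label{lem:energy}
A matrix with rows indexed by $\cD$ is balanced if all its columns have energy at most $C/R$.
\end{Lem}

\begin{proof}
After scaling, separating real and imaginary parts, and absorbing the weights, we have $n$ real vectors $f^1,\dots,f^n$ of energy at most $1/R$. Let $\Phi(i)=(f^1_i,\dots,f^n_i)\in\bR^n$ and $\cP=\{\Phi(i):i\in\cN\}$. Then $\Phi=0$ on $\cG$, and
\[
\sum_{e=(a,b)}g_e\norm{\Phi(a)-\Phi(b)}_2^2\le n/R .
\]
We must show that $\max_i\abs{X^T\Phi(i)}\le1$ with probability at least $\ex^{-Cn}$.

Suppose that the points $0,\Phi(i_1),\dots,\Phi(i_k)$ are at mutual distance at least $\epsilon$. The vectors
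\[
h^l_i=\max\{0,\ \epsilon/2-\norm{\Phi(i)-\Phi(i_l)}_2\},\qquad l=1,\dots,k,
\]
vanish on $\cG$ and have disjoint supports. By \eqref{eq:sup}, each has energy at least $\epsilon^2/(4R)$. A line $e=(a,b)$ contributes to at most two of these energies, and $\abs{\nabla_eh^l}\le\norm{\Phi(a)-\Phi(b)}_2$. Hence $k\epsilon^2/(4R)\le2n/R$, that is,
\begin{equation}\label{eq:pack}
k\le8n/\epsilon^2 .
\end{equation}

For $l\in\mathbb Z$ choose maximal $2^{-l}$-separated subsets $\cP_l$ of $\cP$ with $0\in\cP_{l-1}\subset\cP_l$. They equal $\{0\}$ for very negative $l$ and $\cP$ for large $l$. Each point of $\cP_l\setminus\cP_{l-1}$ differs from some point of $\cP_{l-1}$ by a vector of length less than $2^{1-l}$, which we call a link of level $l$. By \eqref{eq:pack} there are at most $8n4^l$ links of level $l$. Every point of $\cP$ is a sum of links of distinct levels.

Since $\sum_l2^{-\abs l/2}<6$, it suffices that $\abs{X^Tz}\le2^{-\abs l/2}/6$ for every link $z$ of every level $l$. Each such event has probability at least $\pi_l=\Pr[\abs{X_1}\le2^{l-\abs l/2}/12]$. We have $-\log\pi_l\le C(1+\abs l)$ for $l\le0$, and $-\log\pi_l\le C\exp(-2^l/288)$ for $l>0$. By \ref{f:corr}, all the events hold with probability at least $\exp\bigl(8n\sum_l4^l\log\pi_l\bigr)\ge\ex^{-Cn}$.
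\end{proof}

For a star with unit conductances and its source at the center, the lemma gives the known fact that a matrix with columns of Euclidean norm at most $C$ is balanced. The next lemma supplies the energy bounds.

\begin{Lem}\label{lem:sector}
If the arguments of the $y_e$ lie within $\beta<\pi/2$ of a common value, then $Y$ is nonsingular, and
\[
\cE(Z_j)\le R/\cos^2\beta,\qquad\norm{T_j}_2\le\sqrt{2\kappa}/\cos\beta\qquad\text{for all }j\in\cD .
\]
\end{Lem}

\begin{proof}
Since $u^*Yu=\sum_ey_e\abs{\nabla_eu}^2$, we have $\abs{u^*Yu}\ge\cE(u)\cos\beta$, so $Y$ is nonsingular. For $u=Z_j$, \eqref{eq:sup} gives $\abs{u^*Yu}=\abs{u_j}\le\sqrt{R\,\cE(u)}$. This proves the first bound.

The line rows contribute $\sum_eg_e^2\abs{\nabla_eu}^2\le(\kappa/R)\cE(u)$ to $\norm{T_j}_2^2$. A line with $\nabla_eu\ne0$ meets at most one source. So, by the Cauchy--Schwarz inequality, the source rows also contribute at most $(\kappa/R)\cE(u)$.
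\end{proof}

Take $\beta=\omega/2\le\pi/4$, and note that passing to moduli does not increase energy. Lemmas~\ref{lem:energy} and~\ref{lem:sector} then give the following.

\begin{Cor}\label{cor:Z}
For complex weights with $\abs{w_j}\le1$, the matrices $Z\diag(w)/R$ and $\abs Z\diag(w)/R$ are balanced.
\end{Cor}

\subsection{Currents for a Common Impedance Angle}\label{sec:real}

The same lemmas show only that $T/\sqrt\kappa$ is balanced, and $\kappa$ may grow with the network. We remove this factor by deforming the network into a tree.

\begin{Lem}\label{lem:rankone}
For a real matrix $A$ and real vectors $u$ and $z$, the function $s\mapsto1/\Pr[\norm{(A+suz^T)X}_\infty\le1]$ is convex on $\bR$.
\end{Lem}

\begin{proof}
We may assume $u\ne0$ and $\norm z_2=1$. Let $X^\perp$ be the component of $X$ orthogonal to $z$, and define
\[
H(t,r)=(2\pi)^{-1/2}\ex^{-t^2/2}\,\Pr\bigl[\norm{A(tz+X^\perp)+ru}_\infty\le1\bigr].
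\]
This function is even, and it is log-concave by \ref{f:prek}. It is positive near the origin. It is integrable because, for fixed $t$ and $X^\perp$, the admissible $r$ form an interval of length at most $2/\norm u_\infty$. The probability in the lemma equals $2\int_0^\infty H(t,st)\,dt$. By \ref{f:ball}, its reciprocal is a norm evaluated at $(1,s)$.
\end{proof}

\begin{Thm}\label{thm:real}
If all admittances are real and positive, then $T$ is $(\log3)$-balanced.
\end{Thm}

\begin{proof}
Fix $n$ columns and their weights, and let $W$ be the matrix that selects and scales them. Regard $\psi(g)=\Pr[\norm{T(g)WX}_\infty\le1]$ as a function of the conductances. Lines between two sources give zero rows and can be discarded.

Change one conductance from $g_e$ to $g_e+\delta>0$. With $r=b_e^TL^{-1}b_e\le1/g_e$ and $s=\delta/(1+\delta r)$, the Sherman--Morrison formula changes $L^{-1}$ to $L^{-1}-sL^{-1}b_eb_e^TL^{-1}$. The row of a line $f\ne e$ therefore changes by $-s\,(g_fb_f^TL^{-1}b_e)\,b_e^TL^{-1}$, and the row of $e$ changes by $s\,(1-g_er)\,b_e^TL^{-1}$. Source rows are signed sums of these. Thus $T$ changes by $s$ times a fixed matrix of rank at most one, and $s$ is increasing in $\delta$. By Lemma~\ref{lem:rankone}, the minimum of $\psi$ over any compact interval of values of $g_e$ is attained at an endpoint.

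Number the lines $k=1,2,\dots$. For large $\ell$, the given conductances satisfy $g_k\in[\ell^{-k},\ell^k]$. Treating one line at a time, we find a vector $g^\ell$ with entries $\ell^{\pm k}$ such that $\psi(g)\ge\psi(g^\ell)$. Let $\ell\to\infty$ along a sequence on which the signs are fixed.

Merge the sources into a single root. For a spanning tree $\cT$ of the merged graph, let $T^\cT$ be the matrix that routes each injection to the root along $\cT$. By Kirchhoff's theorem \citep[Chapter~II]{Bol98}, $T(g)$ is the average of the $T^\cT$ with weights proportional to $\prod_{e\in\cT}g_e$. The exponents $\pm k$ are distinct, so a unique tree $\cT$ maximizes their sum, and $T(g^\ell)\to T^\cT$. Fatou's lemma gives
\[
\psi(g)\ge\Pr[\norm{T^\cT WX}_\infty<1].
\]

Order the buses by a depth-first search of $\cT$ that takes the lines at each source consecutively. Up to sign, each nonzero row of $T^\cT$ is the indicator of an interval in this order. It therefore suffices that all partial sums $w_1X_1+\dots+w_lX_l$ lie in $(-\frac12,\frac12)$. If one partial sum lies there, the values of the next variable that keep it there form an interval of length at least $1$ containing $0$. Such an interval has probability at least $\Pr[0<X_1<1]>1/3$. Hence $\psi(g)\ge3^{-n}$.
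\end{proof}

\subsection{Currents for General Impedance Angles}\label{sec:complex}

For complex admittances, Kirchhoff's formula is no longer a convex combination. We interpolate between Theorem~\ref{thm:real} and Lemma~\ref{lem:sector}.

\begin{Thm}\label{thm:complex}
For complex weights with $\abs{w_j}\le1$, the matrix $T\diag(w)/\Lambda$ is balanced.
\end{Thm}

\begin{proof}
A common rotation of the admittances leaves $T$ unchanged, so we may write $y_e=g_e\ex^{\ii\nu_e\omega/2}$ with $\nu_e\in[-1,1]$. For $t=a+\ii b$ with $\abs a<\pi/2$, let $T(t)$ be the current matrix for the admittances $g_e\ex^{\ii\nu_et}$. Their arguments lie in $[-\abs a,\abs a]$, and their moduli differ from $g_e$ by a factor of at most $\ex^{\abs b}$. By Lemma~\ref{lem:sector}, $T(t)$ is holomorphic, and its columns have Euclidean norm at most $\sqrt{2\kappa}\,\ex^{\abs b}/\cos a$.

Let $W$ select $n$ columns and scale them by complex numbers of modulus at most one. Let $\tilde X=X+\ii X'$, where $X'$ is an independent copy of $X$, and define
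\[
A(t)=\frac{\kappa^{-t/3}}{\cos t}\,T(t)W,\qquad U(t)=-\log\Pr[\norm{A(t)\tilde X}_\infty<1].
\]
The set $\{(t,x):\abs{\re t}<\pi/2,\ \norm{A(t)x}_\infty<1\}$ is a sublevel set of a plurisubharmonic function in a convex domain, so it is pseudoconvex. Hence $U$ is subharmonic by \ref{f:bern}. Since $\abs{\cos t}\ge\frac12\ex^{\abs b}\cos a$, we have
\begin{equation}\label{eq:col}
\norm{A(t)_j}_2\le2\sqrt2\,\kappa^{1/2-a/3}/\cos^2a .
\end{equation}
In particular, $U$ is bounded on the strip $0\le a\le3/2$. We estimate it on the two boundary lines.

On $a=3/2$, the right side of \eqref{eq:col} is an absolute constant. So the matrix $2\,[A(t),\ \ii A(t)]$ is balanced, and $U(t)\le Cn$.

On $a=0$, the admittances are positive and the scalar factor in $A(t)$ has modulus at most one. Each $\tilde X_j$ is rotation invariant, so we can absorb this factor into the weights and replace the weights by their moduli. The real and imaginary parts of $A(t)\tilde X$ are then independent. By Theorem~\ref{thm:real} and \ref{f:corr}, each has $\ell_\infty$-norm at most $1/2$ with probability at least $6^{-n}$. Again $U(t)\le Cn$.

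The maximum principle for bounded subharmonic functions on a strip gives $U(\omega/2)\le Cn$. Since $T(\omega/2)=T$, it follows that $\Pr[\norm{TW\tilde X}_\infty\le\Lambda]\ge\ex^{-Cn}$. Conditioning on $X'$ and applying \ref{f:prek}, we obtain the same bound with $X$ in place of $\tilde X$.
\end{proof}

\section{Feasibility Restoration for Power Systems}\label{sec:power}

We now apply these results to load shedding. Subsection~\ref{sec:lin} treats linear models, and Subsections~\ref{sec:ac} and~\ref{sec:pv} treat the AC equations. Subsection~\ref{sec:whole} gives a sharp result for real voltages.

\subsection{Linear Power Flow Models}\label{sec:lin}

Suppose that bus $j$ draws the current $(1-\rho_j)q_j$, where $q_j\in\bC$ and $\abs{q_j}\le p_j$.

\begin{Thm}\label{thm:linear}
For every network, every pattern $\rho$ and every $m\ge2$, one can find in randomized polynomial time an $m$-rounding that changes every voltage by at most $CR\Delta$, and every line and source current by at most $C\Lambda\Delta$.
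\end{Thm}

\begin{proof}
Put $w_j=q_j/p_j$, and let $A$ be the stack of $Z\diag(w)/R$ and $T\diag(w)/\Lambda$. It is balanced by Corollary~\ref{cor:Z} and Theorem~\ref{thm:complex}. Apply Lemma~\ref{lem:round}.
\end{proof}

The DC power flow model is the case in which $y_e>0$ is a susceptance and $q_j=p_j$ is an active load. Voltages and currents then stand for angles and active flows, and $\Lambda=1$.

\begin{Cor}\label{cor:fewest}
In the DC power flow model, suppose that given line limits and a given budget $p^T\rho\le S_0$ can be met, and let $k^*$ be the least number of affected buses with which this is possible. For any $\epsilon>0$, one can find in randomized polynomial time a pattern that meets the budget, affects at most $(1+\epsilon)k^*+3$ buses, and exceeds no line limit by more than $C\pmax\log(1+1/\epsilon)$. One can also affect at most $k^*+2$ buses, with excess at most $C\pmax\log(1+k^*)$.
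\end{Cor}

\begin{proof}
Minimize $\bOne^T\rho$ subject to the limits and the budget. This linear program has value $k\le k^*$, and its solution has $S\le k\pmax$. If $k=0$ there is nothing to do. Otherwise apply Theorem~\ref{thm:linear} with $m=\lceil\epsilon k\rceil+2$ or with $m=2$.
\end{proof}

Generator outputs may be included as further variables of the linear program and frozen during the rounding. Here and below, if the continuous solution meets limits tightened by the error bound, then the sparse solution meets the original limits exactly.

\subsection{AC Power Flow with Fixed Source Voltages}\label{sec:ac}

Let bus $j\in\cD$ have complex power demand $s_j$, with $\abs{s_j}\le p_j$, and shunt admittance $\ysh_j$. The AC equations for the nonzero complex voltages $v$ are
\begin{equation}\label{eq:ac}
\sum_{e=\{j,k\}}y_e(v_j-v_k)+\ysh_jv_j=-(1-\rho_j)\,\overline{s_j/v_j},\qquad j\in\cD .
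\end{equation}
Given a solution $(v,\rho)$, put $V_*=\min_{j\in\cD}\abs{v_j}$ and
\[
h_j(\rho)=(1-\rho_j)\frac{\abs{s_j}}{\abs{v_j}^2}+\abs{\ysh_j},\qquad\xi=\norm[\big]{\,\abs Z\,h(\rho)}_\infty .
\]
The inequality $\xi<1$ is a contraction condition of the kind commonly used to certify power flow solutions \citep[see][]{WanBLP16}. We need it only at the given solution, after shedding.

\begin{Thm}\label{thm:ac}
Let $(v,\rho)$ solve \eqref{eq:ac} with $\xi<1$, and suppose that $R\Delta\le c(1-\xi)^2V_*^2$. Then Algorithm~\ref{alg:round} yields an $m$-rounding $\rho'$ for which \eqref{eq:ac} has an exact solution $v'$ with the same source voltages and
\[
\norm{v'-v}_\infty\le\eta:=\frac{CR\Delta}{(1-\xi)V_*}.
\]
The current in each line or source $e$ changes by at most $C\Lambda\Delta/V_*+2\eta\sum_j\abs{T_{ej}}h_j(\rho')$.
\end{Thm}

Since $\Delta\le S/m$, the condition on $\Delta$ holds for every $m\ge CRS/((1-\xi)V_*)^2$. The last term in the current bound arises because every load adjusts its current to its new voltage. It is a fraction $O(\eta/V_*)$ of the gross current that the loads and shunts draw through $e$.

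\begin{proof}
Put $w_j=V_*\overline{s_j/v_j}/p_j$ and $w'_j=V_*^2\abs{s_j}/(\abs{v_j}^2p_j)$. Apply Lemma~\ref{lem:round} to the balanced stack of $Z\diag(w)/R$, $T\diag(w)/\Lambda$ and $\abs Z\diag(w')/R$. With $q_j=(\rho'_j-\rho_j)\overline{s_j/v_j}$, we obtain an absolute constant $C_1$ such that
\[
\norm{Zq}_\infty\le\frac{C_1R\Delta}{V_*},\qquad\norm{Tq}_\infty\le\frac{C_1\Lambda\Delta}{V_*},\qquad\norm[\big]{\,\abs Z\,h(\rho')}_\infty\le\xi+\frac{C_1R\Delta}{V_*^2}.
\]
Let $\delta=1-\xi$, $\eta=2C_1R\Delta/(\delta V_*)$ and $c=1/(16C_1)$. Then
\[
\norm{Zq}_\infty\le\delta\eta/2,\qquad\eta\le\delta V_*/8,\qquad\norm[\big]{\,\abs Z\,h(\rho')}_\infty\le1-3\delta/4 .
\]
By subtraction, $(v+u,\rho')$ solves \eqref{eq:ac} if and only if $u=Z(q+r(u))$, where
\[
r_j(u)=-(1-\rho'_j)\Bigl(\overline{s_j/(v_j+u_j)}-\overline{s_j/v_j}\Bigr)-\ysh_ju_j .
\]
On the ball $\norm u_\infty\le\eta$ we have $\abs{v_j+u_j}^2\ge(1-\delta/4)\abs{v_j}^2$. So $r_j$ has Lipschitz constant at most $h_j(\rho')/(1-\delta/4)$ there, and $r(0)=0$. The map $u\mapsto Z(q+r(u))$ therefore has Lipschitz constant at most $(1-3\delta/4)/(1-\delta/4)\le1-\delta/2$, and it sends the ball into itself. Its fixed point gives $v'$. The currents change by $T(q+r(u))$, which yields the last claim.
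\end{proof}

\subsection{AC Power Flow with Voltage-Controlled Generators}\label{sec:pv}

In the formulation of \citet{KimW14}, generators hold their voltage magnitudes, and any change in their active power is charged in the objective. Only the slack bus has a fixed complex voltage, so in this subsection it is the only source used to define $R$. We call the generator buses and the slack bus \emph{regulated}.

Write $v_i=V_i\ex^{\ii\theta_i}$. The state $x$ consists of the angles away from the slack bus and the magnitudes at unregulated buses. Let $F(x)$ be the corresponding vector of active and reactive power mismatches. Divide each load reduction, generation increase and generation decrease by its upper bound, and collect them in $\rho$. The power flow constraints of Kim and Wright then read
\begin{equation}\label{eq:kw}
F(x)=B\rho ,
\end{equation}
and their objective is exactly $p^T\rho$ with $p_j=\norm{B_j}_1$.

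For a change of state $d=(d^\theta,d^V)$, extended by zero, define $L_0$ and a norm by
\[
d^TL_0d=\cE(d^\theta)+\cE(d^V),\qquad\norm d^2=R\,d^TL_0d .
\]
By \eqref{eq:sup}, $\norm d_\infty\le\norm d$. Let $(x,\rho)$ solve \eqref{eq:kw}, with $0<V_i\le2$ for all $i$ and with nonsingular Jacobian $J=F'(x)$. Two numbers describe this operating point. The first is a lower bound $\sigma\in(0,1]$ on the singular values of $L_0^{-1/2}JL_0^{-1/2}$. The second is a number $M\ge1$ such that, with $\mu_e=\abs{\theta_a-\theta_b}+\abs{V_a-V_b}$,
\begin{equation}\label{eq:hardy}
\sum_{e=(a,b)}g_e\mu_e^2(f_a^2+f_b^2)+\sum_i\abs{\ysh_i}f_i^2\le M\,\cE(f)
\end{equation}
for all real $f$ that vanish at regulated buses. For a lossless network without shunts at the flat profile, $J=L_0$ and we can take $\sigma=M=1$, whatever the size of the network. The definition of $\sigma$ gives
\begin{equation}\label{eq:inv}
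\norm{J^{-1}f}\le\frac R\sigma\,\max_{\norm\zeta\le1}\zeta^Tf\le\frac R\sigma\norm f_1\qquad\text{for every }f .
\end{equation}
The following estimate is proved in Appendix~\ref{app:second}.

\begin{Lem}\label{lem:second}
If $\norm{\hat x-x}\le1$, then $\norm{J^{-1}F''(\hat x)[d,d']}\le(CM/\sigma)\norm d\,\norm{d'}$ for all $d$ and $d'$.
\end{Lem}

\begin{Thm}\label{thm:pv}
If $MR\sqrt{S\Delta}\le c\sigma^2$, then Algorithm~\ref{alg:round} yields an $m$-rounding $\rho'$ for which \eqref{eq:kw} has an exact solution $x'$ with
\[
\norm{x'-x}_\infty\le\frac{CR\Delta}\sigma\Bigl(1+\frac{MRS}{\sigma^2}\Bigr).
\]
\end{Thm}

\begin{proof}
By \eqref{eq:inv}, the vectors $A_j=\sigma J^{-1}B_j/(Rp_j)$ satisfy $\norm{A_j}\le1$. Their angle and magnitude parts each have energy at most $1/R$, so $A$ is balanced by Lemma~\ref{lem:energy}. Apply Lemma~\ref{lem:round} with $A'=\sqrt R\,L_0^{1/2}A$. For $d^0=J^{-1}B(\rho'-\rho)$ we obtain
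\[
\norm{d^0}_\infty\le CR\Delta/\sigma,\qquad\norm{d^0}\le\epsilon:=CR\sqrt{S\Delta}/\sigma .
\]
Let $\gamma=CM/\sigma\ge1$ be the constant in Lemma~\ref{lem:second}. For $c$ small enough, $\gamma\epsilon\le1/4$. On the ball $\norm d\le2\epsilon$, the map
\[
d\mapsto d^0-J^{-1}\bigl(F(x+d)-F(x)-Jd\bigr)
\]
stays within $2\gamma\epsilon^2\le\epsilon/2$ of $d^0$ and has Lipschitz constant at most $2\gamma\epsilon\le1/2$. It therefore has a fixed point $d$. This point satisfies $F(x+d)=B\rho'$ and $\norm d_\infty\le\norm{d^0}_\infty+2\gamma\epsilon^2$, which is the stated bound.
\end{proof}

Thus the objective value of any such solution can be reproduced exactly with $m$ partial adjustments and an error of $O(1/m)$ in every magnitude and angle. The constant, and the least admissible $m$, can be bounded in terms of $\sigma$, $M$ and the normalized size $RS$ of the disruption.

\subsection{Shedding Whole Buses when Voltages Are Real}\label{sec:whole}

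Consider \eqref{eq:ac} with $y_e>0$, $s_j\ge0$, positive voltages and no shunts. This describes direct-current grids and the decoupled reactive power flow model. Here no bus needs to remain partial. The proof combines the maximum principle with a single-flip energy argument, of the kind used for Coulomb glasses by \citet{EfrS75}, and with the binary rounding of \citet{LovSV86}.

\begin{Lem}\label{lem:sign}
Let $y_e>0$ for all $e$, let $q\ge0$, and put $\tau=\max_jZ_{jj}q_j$. Then there are signs $\epsilon_j=\pm1$ with $\norm{\sum_j\epsilon_jq_jZ_j}_\infty\le\tau$.
\end{Lem}

\begin{proof}
Choose the signs to minimize $\sum_{i,j}\epsilon_iq_iZ_{ij}\epsilon_jq_j$, and let $u=\sum_j\epsilon_jq_jZ_j$. Flipping $\epsilon_i$ changes the sum by $4q_i(Z_{ii}q_i-\epsilon_iu_i)$. Hence $\epsilon_iu_i\le\tau$ whenever $q_i>0$. So $u_i\le\tau$ wherever $(Lu)_i=\epsilon_iq_i$ is positive, and $u=0$ on $\cG$. At every other bus, $u_i$ is at most a weighted average of the neighboring values. The maximum principle gives $u\le\tau$ everywhere. By symmetry, $u\ge-\tau$.
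\end{proof}

\begin{Thm}\label{thm:whole}
Let $(v,\rho)$ solve the real equations, let $\tau=\max_jZ_{jj}s_j/v_j$, and let $\pi$ be any cost vector. There is $z\in\{0,1\}^\cD$, equal to $\rho$ wherever $\rho$ is integral and with $\pi^Tz\le\pi^T\rho$, that has the following property. If every source voltage is raised by $\tau$, then the equations for $z$ have a solution $v'\ge v$.
\end{Thm}

\begin{proof}
Put $q_j=s_j/v_j$, and suppose first that $2^b\rho$ is integral. For $l=b,\dots,1$, apply Lemma~\ref{lem:sign} to the indices at which $2^l\rho_j$ is currently odd, and add $2^{-l}\epsilon_j$ to those entries. Reverse all the signs if that is needed to avoid raising the cost. The process ends at an integral $z$ with
\[
\pi^Tz\le\pi^T\rho,\qquad\norm{Z\diag(q)(z-\rho)}_\infty\le\tau .
\]
For general $\rho$, truncate to $b$ binary digits and let $b\to\infty$ along a sequence on which $z$ is constant.

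Let $v^0$ be the no-load voltages for the original sources. The new equations read $x=\Psi(x)$, where
\[
\Psi(x)=v^0+\tau\bOne-\sum_j(1-z_j)(s_j/x_j)Z_j .
\]
Since $Z\ge0$, this map is monotone and bounded above on positive vectors. Moreover, $\Psi(v)=v+\tau\bOne+Z\diag(q)(z-\rho)\ge v$. The iterates of $\Psi$ from $v$ therefore increase to a solution.
\end{proof}

No stability margin is used, so the theorem holds at the point of voltage collapse. With $\pi=\bOne$, at most $\bOne^T\rho$ buses are affected. The quantity $\tau$ is the largest drop that one load's current causes at its own bus, and no smaller multiple of it will do. To see this, take one line of unit resistance, one load $s<v^2$, $\rho=1-\epsilon$ and $\pi=1$. Then $z=0$, and the source voltage must rise from $v+\epsilon s/v$ to at least $v+s/v$.

\section{Lower Bounds}\label{sec:lower}

We return to the linear model of Subsection~\ref{sec:lin}, with all loads of unit size. We use the following result of \citet[Theorem~1]{NewN11}. For every $d\ge1$ there are three orderings of $3^d$ elements such that, for any choice of signs, some initial segment of one ordering has a sum of modulus at least $d/3+1$.

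\begin{Thm}\label{thm:lower}
Let $m\ge2$.
\begin{enumerate}[label=(\emph{\alph*})]
\item For every $S>0$ there are a network with $\omega=0$ and a pattern of total $S$ for which every $m$-rounding changes some line current by at least $c\Delta$. If $S\le3m$, it also changes some voltage by at least $cR\Delta$.
\item For every $\omega\in(0,\pi/2]$ there is $a>0$ with the following property. There are networks of angle spread $\omega$ and arbitrarily large $\kappa$, with patterns for which every $m$-rounding changes some current by at least $\kappa^a\Delta$.
\end{enumerate}
\end{Thm}

\begin{proof}
(\emph{a}) Suppose that $S\le3m$. Take a star with unit conductances and $n\ge2(S+m)$ leaves, and let $\rho_j=S/n$. Here $R=1$. An $m$-rounding affects at most $S+m$ leaves, so it sheds at least $S/(S+m)$ at one of them. The current and the voltage there change by at least $S/(2(S+m))\ge S/(8m)\ge\Delta/8$.

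Now suppose that $S>3m$. Let $d\ge1$ be the largest integer with $(m+1)3^d/2\le S$, so that $\Delta\le Cd$. Take three paths with unit conductances, each consisting of $3^d$ unloaded buses followed by a source. Add $3^d$ load buses. Join each of them, by lines of conductance $\delta$, to its position on each path according to the three orderings. As $\delta\to0$, the current of each load divides equally among the three paths. The line leaving position $t$ of a path then carries one third of the first $t$ loads in that ordering.

Take $m+1$ copies of this network, with $\rho_j=1/2$ at every load. Add loads attached directly to a source to bring the total shed to $S$. In any $m$-rounding some copy has no partial index, so $\rho'_j-\rho_j=\pm1/2$ at all its loads. For small $\delta$, a line current in that copy changes by at least $d/18$.

(\emph{b}) Choose an integer $r$ with $\cos(r\omega)<0$. Form a block from buses $1,\dots,r$ and an output bus. Join each of $1,\dots,r$ to the output with admittance $1$. Join consecutive buses, and also bus $r$ and a source, with admittance $\epsilon\ex^{\ii\omega}$. If the output is grounded and a unit current enters at bus $1$, the current reaching the source is $(\epsilon\ex^{\ii\omega})^r(1+O(\epsilon))$. Fix $\epsilon$ so small that this has negative real part. The output current then has modulus greater than one.

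By continuity there are $\Gamma>1$, $\delta>0$ and $z_0$ with the following property. If the output is grounded through an impedance of modulus at most $\delta$, then the current gain is at least $\Gamma$ and the input impedance has modulus at most $z_0$. Let $\ell=\max\{2,z_0/\delta\}$. Take $N$ blocks and multiply the admittances of the $k$th by $\ell^k$. Identify each output with bus $1$ of the next block, and make the last output a separate source. By backward induction, each block sees an impedance of modulus at most $z_0/\ell\le\delta$ in its own units. The total gain is therefore at least $\Gamma^N$, while $\kappa$ is of order $\ell^N$.

Take $m+1$ disjoint copies, each with one load, placed at its input and with $\rho_j=1/2$. Then $\Delta<1$, and every $m$-rounding changes a source current in some copy by at least $\Gamma^N/2$. For large $N$, any $a<\log\Gamma/\log\ell$ will do.
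\end{proof}

\section{Conclusions}\label{sec:con}

The number of buses needed to restore feasibility, up to a given tolerance, is controlled by the size of the disruption and by the strength and stability margin of the network. It has no further dependence on the number of buses or lines. For line flows in the DC power flow model we have determined the trade-off up to a constant factor, and it gives a polynomial-time method that nearly minimizes the number of affected buses.

The results have limitations. Apart from Theorem~\ref{thm:whole}, the constants produced by our proofs are large, and we have not tested the algorithm numerically. The AC theorems sparsify a given solution; they do not solve the nonconvex continuous problem globally. Theorem~\ref{thm:pv} controls magnitudes and angles, which covers the limits in the formulation of Kim and Wright, but it does not give line flows the bound of Theorem~\ref{thm:ac}. The best exponent of $\kappa$ in $\Lambda$ also remains open.

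\appendix
\section{Second Derivatives of the Power Flow Map}\label{app:second}

We prove Lemma~\ref{lem:second}. By \eqref{eq:inv} and polarization, it suffices to show that $\abs{\zeta^TF''(\hat x)[d,d]}\le CM/R$ when $\norm\zeta\le1$ and $\norm d\le1$.

Combine the active and reactive parts of $\zeta$ into $z=\zeta^P+\ii\zeta^Q$, so that $\cE(z)\le1/R$ and $\norm z_\infty\le1$. For a line $e=(a,b)$, put
\[
D_e=V_a\ex^{\ii(\theta_a-\theta_b)}-V_b=V_a(\ex^{\ii(\theta_a-\theta_b)}-1)+(V_a-V_b).
\]
This line contributes $\re[\bar y_e(\bar z_av_a-\bar z_bv_b)\overline{(v_a-v_b)}]$ to $\zeta^TF$. Hence, up to a constant,
\begin{equation}\label{eq:weak}
\zeta^TF=\re\Bigl[\sum_e\bar y_e\bigl(\bar z_a\abs{D_e}^2+\overline{\nabla_ez}\;V_b\bar D_e\bigr)+\sum_i\bar z_i\,\overline{\ysh_i}\,V_i^2\Bigr].
\end{equation}

Let $\hat\mu_e$ be the value of $\mu_e$ at $\hat x$, and set
\[
\nu_e=\abs{\nabla_ed^\theta}+\abs{\nabla_ed^V},\qquad h_e=\abs{d^V_a}+\abs{d^V_b},\qquad\chi_e=\nu_e+\hat\mu_eh_e .
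\]
Note that $\nu_e\le4$ and $h_e\le2$, and that all magnitudes at $\hat x$ are at most $3$ in modulus. With dots denoting derivatives at $\hat x$ in the direction $d$, we have
\[
\abs{D_e}\le C\min\{1,\hat\mu_e\},\qquad\abs{\dot D_e}\le C\chi_e,\qquad\abs{\ddot D_e}\le C\nu_e(h_e+\nu_e).
\]
The second derivatives of $\abs{D_e}^2$ and $V_b\bar D_e$ are therefore bounded by $C\chi_e^2$ and $C\chi_e$, respectively.

Next, $\sum_eg_e\nu_e^2\le2/R$. Also $\sum_eg_e(\hat\mu_e-\mu_e)^2\le2/R$, because $\norm{\hat x-x}\le1$. By \eqref{eq:hardy}, $\sum_eg_e\mu_e^2h_e^2\le2M/R$. Together these give $\sum_eg_e\chi_e^2\le CM/R$. Differentiating \eqref{eq:weak} twice, and using the Cauchy--Schwarz inequality and \eqref{eq:hardy}, we obtain
\[
\abs{\zeta^TF''(\hat x)[d,d]}\le C\sum_eg_e\chi_e^2+C\Bigl(\cE(z)\sum_eg_e\chi_e^2\Bigr)^{1/2}+2\sum_i\abs{\ysh_i}(d^V_i)^2\le\frac{CM}R .
\]
This completes the proof.

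\end{document}
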